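\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Nr}{\mathsf{N}_{\mathrm r}}
\newcommand{\Msf}{\mathsf{M}}
\newcommand{\msf}{\mathsf{m}}
\newcommand{\ssf}{\mathsf{s}}
\newcommand{\Lsf}{\mathsf{L}}
\newcommand{\Rsf}{\mathsf{R}}
\newcommand{\Tsf}{\mathsf{T}}
\newcommand{\qsf}{\mathsf{q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Em}{\mathbf{E}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Zm}{\mathbf{Z}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Undecidability of the Optimal Source Key Size of Secure Gradient Coding with a Given Assignment or Given Server Loads}
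\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure gradient coding, $\Nsf$ servers hold overlapping datasets and share a source key. A user must learn the sum of $\Ksf$ gradients, and nothing else, although $\ssf$ servers may straggle. Earlier work gives a combinatorial converse on the key size, and schemes that meet it in special cases. We ask how far the optimum can be characterized at all. We consider independent uniform gradients over any finite field, and all zero-error schemes, linear or not, of any block length. For $\ssf\le 1$ and every data assignment, a linear program gives the exact tradeoff between the key size and the transmission rates. For each $\ssf\ge 2$ and each computation cost factor $\msf\ge1$, no algorithm decides whether a given balanced assignment meets the known converse at the optimal communication cost. If the servers have prescribed unequal loads, the problem remains undecidable when the assignment is optimized. Given only $\Ksf,\Nsf,\ssf$ and the loads, with $\msf=1$, no algorithm decides whether the optimal key size equals $2$. The proof writes a word problem into the digits of the loads. These results concern exact values and do not rule out numerical approximation.
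\end{abstract}

\section{Introduction}

Secure aggregation reveals the sum of several inputs while hiding everything else about them~\cite{bonawitz}. Its information-theoretic version consumes fresh correlated randomness in every run, so the amount of randomness is a basic cost.

In gradient coding~\cite{tandon}, the inputs are the gradients of $\Ksf$ datasets. These are replicated over $\Nsf$ servers so that any $\Nr$ answers determine the sum. With $\Msf=\Nsf-\Nr+\msf$ copies of each dataset, an answer can be $\msf$ times shorter than a gradient~\cite{ye}. This holds for every placement of the copies~\cite{jahani}.

Wan, Sun, Ji and Caire~\cite{wan} introduced the secure problem and showed that security needs no extra communication. The key size, however, depends strongly on the placement. For $\msf=1$ they gave a converse for each assignment, solved the cyclic and fractional repetition assignments, and designed further assignments recursively. Zhou, Huang, Wan and Qiu~\cite{zhou} extended the recursion, and the converse for linear schemes, to $\msf>1$. Two questions remain: what is the optimal key size of a given assignment, and what is its minimum over the assignments that the servers can afford? Later work on arbitrary assignments treats the communication cost with groupwise keys~\cite{you} or with relays~\cite{zhang}.

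Some general coding problems have no algorithmic solution. Li proved this for network coding~\cite{li}, K\"uhne and Yashfe for entropic and almost multilinear matroids~\cite{ky}, and Yashfe for limits of entropy functions~\cite{yashfe}. Those reductions choose a network or a matroid. Secure gradient coding leaves less freedom: there is one user, one sum and a threshold decoding rule. When the assignment is optimized, the input contains no incidence structure at all.

\paragraph*{Main Contributions}
Let $\ssf=\Nsf-\Nr$. We prove the following for zero-error schemes with arbitrary encoders.
\begin{itemize}
\item For every assignment and all rates, a linear program gives the optimal key size $\eta^\star$ when $\ssf\le1$. For every $\ssf$, it gives $\eta^\star+1$ within a factor $\ssf+1$.
\item For each $\ssf\ge2$ and $\msf\ge1$, it is undecidable whether the converse of~\cite{wan,zhou} is tight for a given balanced assignment at the optimal communication cost.
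\item For $\msf=1$ and given unequal loads, it is undecidable whether the best assignment has key size $2$ at that cost. The main step is to find loads that force every assignment of small key size to contain a prescribed point--line configuration.
\end{itemize}
The passage from groups to configurations follows the idea of~\cite{ky}, which combines Dowling geometries~\cite{dowling} with Kharlampovich's group~\cite{kh}. We include a short proof of the version that we need.

\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$ and $x^+=\max\{x,0\}$. For $\Sc\subseteq[\Nsf]$, put $\overline{\Sc}=[\Nsf]\setminus\Sc$ and $X_\Sc=(X_n:n\in\Sc)$. Entropies are to base $\qsf$. A \emph{generic} choice avoids the zeros of finitely many nonzero polynomials. It exists over a large enough finite extension field, and extending the field changes no rank.

\section{System Model}

We use the model of~\cite{zhou}, and also allow unequal loads and replication. Fix a prime power $\qsf$. The gradients $W_1,\ldots,W_\Ksf$ are independent and uniform on $\mathbb F_\qsf^\Lsf$, and $W_\Sigma$ is their sum. The keys $Q=(Q_1,\ldots,Q_\Nsf)$ are independent of the gradients. The source key size is $\eta=H(Q)/\Lsf$.

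{\it Data assignment phase.}
Server $n$ receives $Q_n$ and the datasets in $\Zc_n\subseteq[\Ksf]$. Its \emph{load} is $|\Zc_n|$. The \emph{holders} of dataset $k$ form the set $\Sc_k=\{n:k\in\Zc_n\}$, where $|\Sc_k|>\ssf$. The assignment $\Zm=(\Zc_1,\ldots,\Zc_\Nsf)$ is \emph{$\Msf$-fold} if $|\Sc_k|=\Msf=\ssf+\msf$ for all $k$. It is \emph{balanced} if, in addition, all loads are equal.

{\it Computing phase.}
Server $n$ sends $X_n\in\mathbb F_\qsf^{\Tsf_n}$, an arbitrary function of $Q_n$ and $(W_k:k\in\Zc_n)$.

{\it Decoding phase.}
For every set $\Ac$ of $\Nr$ servers, we require
\begin{equation}
H(W_\Sigma|X_\Ac)=0,\qquad I(W_1,\ldots,W_\Ksf;X_{[\Nsf]}|W_\Sigma)=0.
\label{eq:req}
\end{equation}
The communication cost is the maximum of $\sum_{n\in\Ac}\Tsf_n/\Lsf$ over these sets.

For rational rates $\mathbf R=(\Rsf_1,\ldots,\Rsf_\Nsf)$, let $\eta^\star(\Zm,\mathbf R)$ be the infimum of $\eta$ over all $\Lsf$ and all schemes with $\Tsf_n\le\Rsf_n\Lsf$. An empty infimum is $\infty$. For an $\Msf$-fold assignment, $\eta^\star(\Zm)$ denotes the case in which every $\Rsf_n=1/\msf$. For positive loads $\boldsymbol\mu=(\mu_1,\ldots,\mu_\Nsf)$, let $\eta^\star(\boldsymbol\mu)$ be the minimum of $\eta^\star(\Zm)$ over the $\Msf$-fold assignments with these loads.

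In the cases that we use, the rates $1/\msf$ say exactly that the communication cost is optimal. Any $\msf$ holders of a dataset, together with its non-holders, suffice for decoding. Hence those holders send at least $\Lsf$ symbols in total. For a balanced assignment, averaging shows that the mean of the $\Tsf_n$ is at least $\Lsf/\msf$. So for $\ssf\ge1$ the optimal cost $\Nr/\msf$ forces $\Tsf_n=\Lsf/\msf$ for all $n$. For $\msf=1$ and positive loads, the same conclusion is immediate.

A \emph{chain} is a sequence of distinct servers, each holding some dataset that at most $\msf-1$ earlier servers hold. Let $c(\Zm)$ be the greatest length of a chain.

\begin{thm}[\cite{wan,zhou}]\label{thm:chain}
For an $\Msf$-fold assignment, every linear scheme with $\Tsf_n=\Lsf/\msf$ has $\eta\ge c(\Zm)/\msf-1$. For $\msf=1$, this holds for all schemes.
\end{thm}

\section{Main Results}

Let $\Lambda$ be the value of the following linear program. It has one variable $\alpha_\Bc\ge0$ for each nonempty $\Bc\subseteq[\Nsf]$.
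\begin{equation}
\begin{aligned}
\text{minimize }&\textstyle\sum_\Bc\alpha_\Bc(|\Bc|-\ssf)^+\\
\text{subject to }&\textstyle\sum_{\Bc\ni n}\alpha_\Bc\le\Rsf_n,&&n\in[\Nsf],\\
&\textstyle\sum_\Bc\alpha_\Bc(|\Bc\cap\Sc_k|-\ssf)^+\ge1,&&k\in[\Ksf].
\end{aligned}
\label{eq:lp}
\end{equation}

\begin{thm}\label{thm:lp}
For every $\ssf$, every assignment and all rational rates,
\[
\frac{\Lambda}{\ssf+1}\le\eta^\star(\Zm,\mathbf R)+1\le\Lambda .
\]
If $\ssf\le1$, then $\eta^\star(\Zm,\mathbf R)=\Lambda-1$, and this value can be computed in polynomial time.
\end{thm}

The scheme is in Section~\ref{sub:s1} and the converse is in Appendix~\ref{app:lp}. No such exact characterization exists for a larger number of stragglers.

\begin{thm}\label{thm:given}
Fix $\ssf\ge2$ and $\msf\ge1$. No algorithm decides, given a balanced assignment with $\Nsf\mid\Ksf$, whether
\[
\eta^\star(\Zm)=\frac{c(\Zm)}{\msf}-1 .
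\]
\end{thm}

The proof is in Section~\ref{sub:s2} and Appendix~\ref{app:given}. One might hope that optimizing the assignment avoids the difficult instances. With unequal loads it does not.

\begin{thm}\label{thm:loads}
Let $\msf=1$. No algorithm decides, given the integers $\Ksf,\Nsf,\Nr,\mu_1,\ldots,\mu_\Nsf$, whether $\eta^\star(\boldsymbol\mu)=2$. This holds even for inputs with $\Nsf\mid\Ksf$ and $\Ksf/22<\mu_n<\Ksf$ for all $n$.
\end{thm}

The proof is in Section~\ref{sub:s3} and Appendix~\ref{app:loads}. In particular, no terminating recursion with rational output, like those of~\cite{wan,zhou}, gives the optimum for all loads.

\begin{rem}[Attained values]\label{rem:attained}
\rm
Theorems~\ref{thm:given} and~\ref{thm:loads} remain true if one asks whether some scheme of finite block length attains the stated value. See Appendix~\ref{app:attained}.
\end{rem}

\begin{rem}[Scope]
\rm
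The number of stragglers in Theorem~\ref{thm:loads} is part of the input. We do not settle whether the minimum over assignments with \emph{equal} loads is decidable. Nor do we exclude an algorithm that approximates $\eta^\star$ to a prescribed precision.
\end{rem}

\section{Achievable Schemes for Theorems~\ref{thm:lp}--\ref{thm:loads}}

All three schemes use the masking method of~\cite{wan}, in the following form.

\begin{lem}\label{lem:mask}
Let $\Cc$ be a finite-dimensional vector space over a finite extension $\mathbb E$ of $\mathbb F_\qsf$. Let $\Cc_1,\ldots,\Cc_\Ksf$ be subspaces of dimension $L$, and let $\xi_n:\Cc\to\mathbb E^{T_n}$ be linear maps. Suppose that $\xi_n(\Cc_k)=0$ for $n\notin\Sc_k$, and that any $\Nr$ of the maps are jointly injective. Then some scheme has rates $T_n/L$ and key size $\dim\Cc/L-1$.
\end{lem}

\begin{proof}
Enlarge $\mathbb E$ and choose a generic linear map $\phi:\Cc\to\mathbb E^L$. It is bijective on each $\Cc_k$. Group the symbols of each gradient so that $W_k\in\mathbb E^L$, and let $Y_k\in\Cc_k$ satisfy $\phi(Y_k)=W_k$. Let $U$ be uniform on $\ker\phi$, and put $Y=U+\sum_kY_k$. Server $n$ receives the key $\xi_n(U)$ and sends $\xi_n(Y)$, which it can compute. Any $\Nr$ answers determine $Y$, and hence $\phi(Y)=W_\Sigma$. Given the gradients, $Y$ is uniform on $\phi^{-1}(W_\Sigma)$. This proves security.
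\end{proof}

\subsection{Scheme 1 for Theorem~\ref{thm:lp}}\label{sub:s1}

Take a rational optimal solution of~\eqref{eq:lp}, and choose $L$ so that every $L\alpha_\Bc$ is an integer. For each $\Bc$ with $|\Bc|>\ssf$, take $L\alpha_\Bc$ copies of a $[|\Bc|,|\Bc|-\ssf]$ MDS code. Each copy has one coordinate at each server of $\Bc$. Let $\Cc$ be the direct sum of these codes, and let $\xi_n$ read the coordinates at server $n$.

Then $\dim\Cc=\Lambda L$, and server $n$ has at most $\Rsf_nL$ coordinates. No nonzero word is supported on $\ssf$ servers. By the last constraint in~\eqref{eq:lp}, the words supported on $\Sc_k$ contain a subspace $\Cc_k$ of dimension $L$. Lemma~\ref{lem:mask} gives $\eta=\Lambda-1$.

\begin{example}\rm
Let $\ssf=1$, $\Nsf=\Ksf+2$ and $\Sc_k=\{1,2,k+2\}$, and let all rates equal $\Rsf\in[1/2,1]$. The weights $\alpha_{\{1,2\}}=2\Rsf-1$ and $\alpha_{[\Nsf]}=1-\Rsf$ have cost $\Ksf-(\Ksf-1)\Rsf$. They are optimal, because every nonempty $\Bc$ satisfies
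\[
|\Bc|-1\ge\textstyle\sum_k(|\Bc\cap\Sc_k|-1)^+-(\Ksf-1)|\Bc\cap\{1\}| .
\]
Thus $\eta^\star=(\Ksf-1)(1-\Rsf)$, so extra communication can replace the key.
\end{example}

\subsection{The Configuration Used by Schemes 2 and 3}

Consider a finite simple graph, properly colored with $1,2,3$, with a distinguished triangle $\tau$. Colors are read modulo $3$. An edge has \emph{type} $i$ if it joins colors $i$ and $i+1$, and we orient it from $i$ to $i+1$. We identify a triangle with its three edges, and write $\tau=\{e_0,f_0,g_0\}$ in the order of types.

The \emph{points} are the edges and three \emph{corners} $b_1,b_2,b_3$. The \emph{lines} are:
\begin{itemize}
\item three \emph{sides}, the $i$th consisting of $b_i,b_{i+1}$ and all edges of type $i$;
\item the \emph{faces}, which are the triangles other than $\tau$;
\item all pairs of points not contained in a side or a face.
\end{itemize}
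Any two points lie on exactly one line.

A \emph{labeling} gives each edge $e$ an invertible $t\times t$ matrix $\Gm_e$. Let $\Em_{b_1},\Em_{b_2},\Em_{b_3}$ be the three block columns of $\mathbf I_{3t}$. For an edge of type $i$, put
\[
\Em_e=\Em_{b_{i+1}}-\Em_{b_i}\Gm_e .
\]
For a set $\mathcal U$ of points, let $\rho(\mathcal U)=\rank[\Em_v:v\in\mathcal U]/t$. For edges $e,f,g$ of types $1,2,3$, block elimination gives
\begin{equation}
\rho(\{e,f,g\})=2+\rank(\Gm_e\Gm_f\Gm_g-\mathbf I)/t.
\label{eq:tri}
\end{equation}

Kharlampovich~\cite{kh} constructed a finitely presented solvable group $\Gamma_0$ for which no algorithm decides whether a word $\omega$ in the generators equals $1$. The next lemma is proved in Appendix~\ref{app:group}.

\begin{lem}\label{lem:group}
From $\omega$ one can compute a graph and a triangle $\tau$ as above, with two isolated edges of different types, such that:

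(a) If $\omega\ne1$, then for every $\epsilon>0$ some labeling over a finite extension of $\mathbb F_\qsf$ has $\rho=2$ on all pairs, $\rho\le2+\epsilon$ on all lines, and $\rho\ge3-\epsilon$ on all noncollinear triples.

(b) If $\omega=1$, there is $\delta>0$ such that no labeling over any field has both $\rho\le2+\delta$ on all faces and $\rho(\tau)\ge3-\delta$.
\end{lem}

\subsection{Scheme 2 for Theorem~\ref{thm:given}}\label{sub:s2}

{\it Data assignment phase.}
The $N_0$ \emph{core servers} are the points and one further server $e'$, which we treat as an edge of type $1$. The $K_0$ \emph{core triples} are:
\begin{enumerate}
\item $\{b_i,b_{i+1},e\}$ for every edge $e$ of type $i$, including $e'$;
\item the faces;
\item $\{e',f_0,g_0\}$ and $\{e_0,e',b_1\}$.
\end{enumerate}
Add $\ssf-2$ \emph{common servers}, and $\msf-1$ \emph{private servers} for each core triple. A core triple, its private servers and the common servers form a set of size $\Msf$. Make it the holder set of $\Msf$ datasets.

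There are now $N_1=N_0+\ssf-2+(\msf-1)K_0$ servers. Write their loads as $\Msf\nu_n$, and let $\nu=1+\max_n\nu_n$. For each of these servers $n$, add $\Msf$ new servers, which together with $n$ form a \emph{group}. Assign $\nu-\nu_n$ datasets to each $\Msf$-subset of the group that contains $n$. Assign $\Msf\nu-(\Msf-1)(\nu-\nu_n)$ datasets to the remaining $\Msf$-subset.

Every load is now $\Msf\nu$, so the assignment $\Zm$ is balanced and $\Ksf=\nu\Nsf$. Put
\[
c_0=N_0-3+(\msf-1)K_0+(\msf+1)N_1 .
\]

{\it Computing phase.}
Suppose $\omega\ne1$. Take a labeling from Lemma~\ref{lem:group}(a), and set $\Gm_{e'}=(\Gm_{f_0}\Gm_{g_0})^{-1}$. Every core triple has $\rho\le2+\epsilon$. For an edge $e\ne e'$ of type $1$, \eqref{eq:tri} gives
\[
\rho(\{e,e'\})=\rho(\{e,f_0,g_0\})-1\ge2-\epsilon,
\]
since no face contains both $f_0$ and $g_0$. All other pairs of core servers have $\rho=2$.

Consider the matrix with block columns $\Em_n$, one for each core server. For each pair, append at most $\epsilon t$ rows so that the pair has rank $2t$. In the resulting matrix $\widetilde\Em$, each core triple has rank at most $(2+\epsilon')t$, where $\epsilon'=N_0^2\epsilon$. Let $\mathbf H_0$ consist of $2t$ generic combinations of the rows of $\widetilde\Em$. Any two of its block columns form an invertible matrix. Define the matrix with $\ssf t$ rows
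\[
\mathbf H=\begin{bmatrix}\mathbf H_0&\mathbf 0&\ast\\ \ast&\mathbf I_{(\ssf-2)t}&\ast\end{bmatrix}.
\]
Its block columns belong to the core, common and remaining servers, in that order. The starred entries are generic.

Any $\ssf$ block columns of $\mathbf H$ form an invertible matrix. It suffices to exhibit one choice of the starred entries for each set of columns. Two of the columns are not common. Make their top $2t$ rows invertible and their other rows zero. Then make the lower rows of the other $\ssf-2$ columns a block permutation matrix.

Let $\Cc_k$ consist of the words of $\ker\mathbf H$ supported on $\Sc_k$, so $\dim\Cc_k=\msf t$. Let $\Cc=\sum_k\Cc_k$, and let $\xi_n$ read block $n$.

{\it Decoding phase.}
No nonzero word is supported on $\ssf$ servers, so Lemma~\ref{lem:mask} applies. It remains to bound $\dim\Cc$. Each vector of $\ker\widetilde\Em$ extends uniquely to a word of $\ker\mathbf H$ supported on the core and common servers. These words form a space $\Cc^0$ of dimension at most $(N_0-3)t$.

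The datasets of one core triple have the same $\Cc_k$, and it meets $\Cc^0$ in dimension at least $(1-\epsilon')t$. So each core triple adds at most $(\msf-1+\epsilon')t$ dimensions to $\Cc^0$. The words supported on a group span $(\msf+1)t$ dimensions. Hence $\dim\Cc\le(c_0+K_0\epsilon')t$. Letting $\epsilon\to0$ gives
\begin{equation}
\omega\ne1\ \Longrightarrow\ \eta^\star(\Zm)\le c_0/\msf-1.
\label{eq:yes1}
\end{equation}

\subsection{Scheme 3 for Theorem~\ref{thm:loads}}\label{sub:s3}

Number the points $1,\ldots,P$, with the two isolated edges first and the corners last. Then $\{1,2\}$ is a line. Let $r$ be the number of lines plus $2P$.

Each server $n$ carries a set $\ell_n$ of points. There is one \emph{line server} for each line. For each point $v$, add \emph{point servers} with $\ell_n=\{v\}$ until $v$ lies in exactly $r$ of the sets $\ell_n$. Let $\Nsf$ be the number of servers, and put $u_v=4^v\Nsf$. The instance is
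\begin{equation}
\Nr=r+1,\qquad\Ksf=\sum_vu_v,\qquad\mu_n=\Ksf-\sum_{v\in\ell_n}u_v .
\label{eq:loads}
\end{equation}
Thus the base-$4$ digits of $(\Ksf-\mu_n)/\Nsf$ spell out $\ell_n$. No $\ell_n$ contains all three corners, so $\mu_n\ge u_{P-2}>3\Ksf/64>\Ksf/22$.

{\it Data assignment phase.}
For each point $v$, assign $u_v$ datasets to the $\Msf=\Nsf-r$ servers with $v\notin\ell_n$. This gives the loads~\eqref{eq:loads}.

{\it Computing phase.}
Suppose $\omega\ne1$, and take a labeling from Lemma~\ref{lem:group}(a). For each line $\ell$, choose a $t\times3t$ matrix $\mathbf P_\ell$ whose kernel is spanned by the block columns of two points of $\ell$. The block $\mathbf P_\ell\Em_v$ has rank at most $\epsilon t$ if $v\in\ell$, and at least $(1-\epsilon)t$ otherwise.

Change each block by a matrix of rank at most $\epsilon t$, making it zero in the first case and invertible in the second. Let $\Cc$ be the column space of the resulting block matrix. Then $\dim\Cc\le(3+rP\epsilon)t$, which is at most $4t$ for small $\epsilon$.

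All datasets of point $v$ use the span $\Cc_v$ of block column $v$. For $v\ne v'$, some line contains $v$ but not $v'$. Hence each $\Cc_v$ has dimension $t$, and $\Cc_v\cap\Cc_{v'}=0$. A line server reads its block row. A point server of $v$ uses a generic map $\Cc/\Cc_v\to\mathbb E^t$. Thus $\xi_n$ vanishes on $\Cc_v$ if $v\in\ell_n$, and is injective on it otherwise. Since $\dim(\Cc/\Cc_v)\le3t$, any three point servers of $v$ have joint kernel $\Cc_v$.

{\it Decoding phase.}
Any $r+1$ servers include at least $2P+1$ point servers, and hence three of the same point $v$. They also include a server with $v\notin\ell_n$. These four maps are jointly injective. Lemma~\ref{lem:mask} gives
\begin{equation}
\omega\ne1\ \Longrightarrow\ \eta^\star(\boldsymbol\mu)\le2.
\label{eq:yes2}
\end{equation}

\begin{thebibliography}{99}
\bibitem{bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.
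\bibitem{tandon} R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017.
\bibitem{ye} M. Ye and E. Abbe, ``Communication-computation efficient gradient coding,'' in \emph{Proc. ICML}, 2018.
\bibitem{jahani} T. Jahani-Nezhad and M. A. Maddah-Ali, ``Optimal communication-computation trade-off in heterogeneous gradient coding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 2, no. 3, 2021.
\bibitem{wan} K. Wan, H. Sun, M. Ji, and G. Caire, ``On secure distributed linearly separable computation,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 40, no. 3, 2022.
\bibitem{zhou} Y. Zhou, W. Huang, K. Wan, and R. C. Qiu, ``On the optimal source key size of secure gradient coding,'' arXiv:2504.20662, 2025.
\bibitem{you} X. You, K. Wan, X. Zhang, W. Huang, R. C. Qiu, and G. Caire, ``On secure gradient coding with uncoded groupwise keys,'' arXiv:2604.12578, 2026.
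\bibitem{zhang} Z. Zhang, C. Sun, K. Wan, and X. Zhang, ``Hierarchical secure distributed linearly separable computation with arbitrary heterogeneous data assignment,'' arXiv:2609.33092, 2026.
\bibitem{li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 6, 2023.
\bibitem{ky} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465, 2022.
\bibitem{yashfe} G. Yashfe, ``On the recognition problem for limits of entropy polymatroids,'' arXiv preprint, 2025.
\bibitem{dowling} T. A. Dowling, ``A class of geometric lattices based on finite groups,'' \emph{J. Combin. Theory Ser. B}, vol. 14, 1973.
\bibitem{kh} O. G. Kharlampovich, ``A finitely presented solvable group with unsolvable word problem,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 45, no. 4, 1981.
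\bibitem{shapley} L. S. Shapley, ``A value for $n$-person games,'' in \emph{Contributions to the Theory of Games II}, 1953.
\bibitem{matus} F. Mat\'u\v{s} and L. Csirmaz, ``Entropy region and convolution,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 11, 2016.
\bibitem{bukh} B. Bukh and C. Cox, ``On a fractional version of Haemers' bound,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 6, 2019.
\bibitem{rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol. 13, 1942.
\bibitem{slob} A. M. Slobodskoi, ``Unsolvability of the universal theory of finite groups,'' \emph{Algebra and Logic}, vol. 20, 1981.
\end{thebibliography}

\appendices

\section{Converse Proof of Theorem~\ref{thm:lp}}\label{app:lp}

By~\eqref{eq:req}, $H(X_{[\Nsf]}|W_\Sigma)=H(X_{[\Nsf]}|W_1,\ldots,W_\Ksf)\le H(Q)$. Also, $X_{\overline{\Sc_k}}$ is a function of the keys and the gradients other than $W_k$. Therefore
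\begin{equation}
H(X_{[\Nsf]})\le(\eta+1)\Lsf,\qquad H(W_\Sigma|X_{\overline{\Sc_k}})=\Lsf.
\label{eq:basic}
\end{equation}

We turn nonnegative vectors $(x_n)$ into weights through their level sets. Let $\alpha_\Bc$ be the length of the set of $\theta>0$ with $\{n:x_n\ge\theta\}=\Bc$. Then $\sum_{\Bc\ni n}\alpha_\Bc=x_n$. Moreover, $\sum_\Bc\alpha_\Bc(|\Bc\cap\Sc|-\ssf)^+$ is the sum of the $x_n$, $n\in\Sc$, with the $\ssf$ largest omitted.

\subsection{Any number of stragglers}

We use Shapley's random ordering~\cite{shapley}. Give the servers independent uniform times in $[0,1]$, and let $\mathcal E_n$ be the set of servers earlier than $n$. Let $\pi_n$ be the expectation of $H(X_n|X_{\mathcal E_n})/\Lsf$. By the chain rule, $\sum_n\pi_n\le\eta+1$.

Fix $k$ and a set $\mathcal T\subset\Sc_k$ of size $\ssf$. For $n\notin\mathcal T$, let $\psi_n(\theta)\le\Rsf_n$ be the expectation of $H(X_n|X_{\mathcal E_n\setminus\mathcal T})/\Lsf$ when $n$ has time $\theta$. The chain rule, decodability and~\eqref{eq:basic} give
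\[
\sum_{n\in\Sc_k\setminus\mathcal T}\int_0^1\psi_n\ \ge\ \frac{H(X_{\Sc_k\setminus\mathcal T}|X_{\overline{\Sc_k}})}{\Lsf}\ \ge\ 1 .
\]
With probability $(1-\theta)^\ssf$, independently of the other times, all of $\mathcal T$ comes after $\theta$. Both this probability and $\psi_n$ are nonincreasing in $\theta$. By Chebyshev's integral inequality,
\[
\pi_n\ge\int_0^1(1-\theta)^\ssf\psi_n(\theta)\,d\theta\ge\frac1{\ssf+1}\int_0^1\psi_n .
\]
So the level sets of $x_n=\min\{\Rsf_n,(\ssf+1)\pi_n\}$ are feasible in~\eqref{eq:lp}, with cost at most $(\ssf+1)(\eta+1)$.

For $\ssf=0$, this proves equality. It also shows that $\Lambda$ is the minimum of $\sum_nx_n$ subject to $0\le x_n\le\Rsf_n$ and $\sum_{n\in\Sc_k}x_n\ge1$, a program of polynomial size.

\subsection{One straggler}

We remove the private part of each message, as in the tightening of~\cite{matus}, and pass to the dual polymatroid. Put
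\begin{align*}
\Lsf\gamma(\Sc)&=H(X_\Sc|X_{\overline\Sc})-\textstyle\sum_{n\in\Sc}H(X_n|X_{\overline{\{n\}}}),\\
\beta(\Sc)&=\textstyle\sum_{n\in\Sc}\Rsf_n-\gamma(\Sc).
\end{align*}
Then $\gamma([\Nsf])\le\eta+1$. By~\eqref{eq:basic},
\begin{align*}
H(X_{\Sc_k}|X_{\overline{\Sc_k}})&=\Lsf+H(X_{\Sc_k}|X_{\overline{\Sc_k}},W_\Sigma)\\
&\ge\Lsf+\textstyle\sum_{n\in\Sc_k}H(X_n|X_{\overline{\{n\}}},W_\Sigma).
\end{align*}
Since $X_{\overline{\{n\}}}$ determines $W_\Sigma$, this says that $\gamma(\Sc_k)\ge1$.

Write $\beta(i|\Sc)=\beta(\Sc\cup\{i\})-\beta(\Sc)$. It is zero for $i\in\Sc$. Otherwise it equals
\[
\Rsf_i-\big[H(X_i|X_{\overline{\Sc\cup\{i\}}})-H(X_i|X_{\overline{\{i\}}})\big]/\Lsf .
\]
So it is nonnegative and nonincreasing in $\Sc$. Define
\[
\sigma_i(\Sc)=\beta(i\,|\,[i-1])-\beta(i\,|\,\Sc\cup[i-1]).
\]
This function is nonnegative, is nondecreasing in $\Sc$, and takes its maximum at $\Sc=\{i\}$. Telescoping gives $\sum_i\sigma_i(\Sc)=\beta(\Sc)$.

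Set $x_{i,n}=\sigma_i(\{n\})$. Since $\beta(\{n\})=\Rsf_n$ and $\sum_i\max_{n\in\Sc_k}x_{i,n}\le\beta(\Sc_k)$, we obtain
\begin{equation}
\begin{gathered}
0\le x_{i,n}\le x_{i,i},\qquad\textstyle\sum_ix_{i,n}=\Rsf_n,\\
\textstyle\sum_i\big(\sum_{n\in\Sc_k}x_{i,n}-\max_{n\in\Sc_k}x_{i,n}\big)\ge1 .
\end{gathered}
\label{eq:compact}
\end{equation}
Also $\sum_ix_{i,i}=\beta([\Nsf])$, so $\sum_i\sum_{n\ne i}x_{i,n}=\gamma([\Nsf])\le\eta+1$.

Let $\Lambda'$ be the minimum of $\sum_i\sum_{n\ne i}x_{i,n}$ subject to~\eqref{eq:compact}. We have shown that $\Lambda'\le\eta^\star+1$. Adding the level-set weights of the $\Nsf$ vectors $(x_{i,n})_n$ gives $\Lambda\le\Lambda'$. Together with Scheme 1, this proves $\eta^\star+1=\Lambda=\Lambda'$. With one auxiliary variable for each maximum, \eqref{eq:compact} defines a linear program of polynomial size. \hfill$\square$

\section{Proof of Lemma~\ref{lem:group}}\label{app:group}

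Let $\Gamma$ be obtained from $\Gamma_0$ by adding a generator $z$ and no relation. Put $\kappa=z\omega z^{-1}\omega^{-1}$. Take the presentation complex of $\Gamma$, with one loop per generator and one disc per relator, and attach a further disc along $\kappa$. Triangulate this space and take a barycentric subdivision.

The dimensions of the subdivided simplices give a proper $3$-coloring of the resulting graph, and every triangle of the graph bounds a $2$-simplex. Let $\tau$ be a triangle in the extra disc. Deleting its interior leaves a complex with fundamental group $\Gamma$, in which the boundary of $\tau$ is conjugate to $\kappa^{\pm1}$. Finally, add two isolated edges of different types. They lie in no triangle and can start with the label $\mathbf I$. All these steps are effective.

For an invertible $t\times t$ matrix, write $\|\mathbf A\|=\rank(\mathbf A-\mathbf I)/t$. This quantity is invariant under conjugation and inversion, and $\|\mathbf A\mathbf A'\|\le\|\mathbf A\|+\|\mathbf A'\|$. By~\eqref{eq:tri}, $\rho-2$ on a triangle is the norm of the product around it.

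{\it Proof of (b).}
If $\omega=1$, then $\kappa=1$ in $\Gamma$. So, in the fundamental group of the graph, the boundary of $\tau$ is a product of some number $C$ of conjugates of face boundaries and their inverses. Every labeling therefore satisfies
\[
\rho(\tau)-2\le C\max_{\text{faces }\sigma}(\rho(\sigma)-2).
\]
Take $\delta=1/(C+2)$.

{\it Proof of (a).}
Using a spanning tree, assign a word in the generators of $\Gamma$ to each oriented edge. The product around each face is then $1$ in $\Gamma$, and the product around $\tau$ is conjugate to $\kappa^{\pm1}$.

The solvable group $\Gamma_0$ is amenable. It thus has finite subsets $\Phi$ that are as nearly invariant as we wish under left multiplication by the generators. Extend each of these partial multiplications to a permutation of $\Phi$, and represent the generator by its permutation matrix. Given $\epsilon_0>0$, we can arrange that every relator moves at most $\epsilon_0|\Phi|$ points. Since $\omega\ne1$, we can also arrange that $\omega$ fixes at most $\epsilon_0|\Phi|$ points.

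Represent $z$ by a diagonal matrix with distinct nonzero entries. Then $\kappa$ is diagonal and differs from $\mathbf I$ exactly at the points moved by $\omega$. So $\|\kappa\|\ge1-\epsilon_0$. A fixed word that is trivial in $\Gamma$ is a product of conjugates of relators and their inverses, so it has norm $O(\epsilon_0)$. For small $\epsilon_0$, evaluating the edge words gives a labeling with $\rho\le2+\epsilon$ on all faces and $\rho(\tau)\ge3-\epsilon$.

Now choose a generic nonzero scalar $x_a$ for each vertex $a$. Multiply the label of the edge from $a$ to $a'$ by $x_a/x_{a'}$. Products around triangles do not change. For distinct edges $e,f$ of one type, the ratio of their scalars is a nonconstant Laurent monomial. Hence $\Gm_e-\Gm_f$ becomes invertible. Likewise, $\Gm_e\Gm_f\Gm_g-\mathbf I$ becomes invertible whenever $e,f,g$ have types $1,2,3$ and do not form a triangle.

Any two points of a side now span its two coordinate blocks. A point off that side has an invertible block in the third coordinate. So all pairs and all sides have $\rho=2$, and a noncollinear triple with two points on a side has $\rho=3$. Every other noncollinear triple consists of three edges of different types. It is either $\tau$, or it has $\rho=3$ by~\eqref{eq:tri}. \hfill$\square$

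\section{Proof of Theorem~\ref{thm:given}}\label{app:given}

\subsection{From schemes to matrices}

A \emph{check} is an $(\ssf+1)$-subset of some $\Sc_k$. Consider a matrix of $t\times t$ blocks, with a block row for each server and a block column for each check. It \emph{fits} $\Zm$ if a block is invertible when the server belongs to the check, and zero otherwise. Similar matrices define the fractional Haemers bound~\cite{bukh}.

\begin{lem}\label{lem:fit}
Suppose that an $\Msf$-fold assignment has a scheme, linear or not, with $\Tsf_n\le\Lsf/\msf$ and key size $\eta$. Then for some $t$, a matrix over a finite field fits the assignment and has rank at most $(\eta+1)\msf t$.
\end{lem}

\begin{proof}
By~\eqref{eq:basic}, we can fix a key value under which $X_{[\Nsf]}=\Psi(W)$ has entropy at most $(\eta+1)\Lsf$. Here $W\in\mathcal W=(\mathbb F_\qsf^\Lsf)^\Ksf$. Let $\mathcal W_k$ be the $k$th coordinate subgroup.

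Let $\Ic\subseteq\Sc_k$ have size $\msf$. On a coset of $\mathcal W_k$, the messages $X_{\overline{\Sc_k}}$ are constant, while $W_\Sigma$ takes all $\qsf^\Lsf$ values. The servers in $\overline{\Sc_k}\cup\Ic$ determine $W_\Sigma$, and $X_\Ic$ has at most $\qsf^\Lsf$ possible values. Therefore:
\begin{enumerate}
\item[(i)] $X_\Ic$ maps each such coset bijectively onto $(\mathbb F_\qsf^{\Lsf/\msf})^\msf$;
\item[(ii)] $X_\Ic$ is determined by $X_{\overline{\Sc_k}}$ and $W_\Sigma$, since the decoder is a bijection in $X_\Ic$.
\end{enumerate}

Suppose $\Psi(W)=\Psi(W')$ and $V\in\mathcal W_k$. Then $W+V$ and $W'+V$ have the same sum and give the same $X_{\overline{\Sc_k}}$. By (ii), $\Psi(W+V)=\Psi(W'+V)$. Since the $\mathcal W_k$ generate $\mathcal W$, the fibers of $\Psi$ are the cosets of an additive subgroup.

Write $\qsf=p^a$ with $p$ prime, and put $t=a\Lsf/\msf$. The quotient $\Cc$ of $\mathcal W$ by this subgroup is an $\mathbb F_p$-space of dimension at most $(\eta+1)\msf t$. By (i), the image $\Cc_k$ of $\mathcal W_k$ has dimension $\msf t$. The message $X_n$ is a function on $\Cc/\mathcal F_n$, where $\mathcal F_n=\sum_{k\notin\Zc_n}\Cc_k$.

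Fix $k$ and $\Ic$. For $n\in\Ic$, let $\mathcal U_n$ consist of the restrictions to $\Cc_k$ of the linear forms that vanish on $\mathcal F_n$. For $\Ic'\subseteq\Ic$, the messages $X_{\Ic'}$ take $p^{t|\Ic'|}$ values on $\Cc_k$. Hence $\dim\sum_{n\in\Ic'}\mathcal U_n\ge t|\Ic'|$.

Rado's theorem~\cite{rado} says that a list of subspaces has linearly independent representatives if any $j$ of them span at least $j$ dimensions, for every $j$. Apply it with each $\mathcal U_n$ repeated $t$ times. It follows that, over a finite extension $\mathbb E$, generic maps $\xi_n:\Cc/\mathcal F_n\to\mathbb E^t$ make $(\xi_n)_{n\in\Ic}$ bijective on $\Cc_k$. This holds simultaneously for all $k$ and $\Ic$.

For a check $\mathcal J\subseteq\Sc_k$, take the subspace of $\Cc_k$ killed by the $\msf-1$ maps $\xi_n$, $n\in\Sc_k\setminus\mathcal J$. It has dimension $t$. On it, $\xi_n$ is bijective for $n\in\mathcal J$ and zero otherwise. The images of a basis form the block column of $\mathcal J$. All columns lie in the image of $\Cc$ under $(\xi_n)_n$, which bounds the rank.
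\end{proof}

A sequence of servers is a chain exactly when each lies in a check containing no earlier one. These checks give a triangular submatrix with invertible diagonal blocks. So Lemma~\ref{lem:fit} gives
\begin{equation}
\eta^\star(\Zm)\ge c(\Zm)/\msf-1 .
\label{eq:chainall}
\end{equation}

\subsection{The converse for the assignment of Scheme 2}

Choose $\msf+1$ of the new servers in each group as \emph{pivots}. List the pivots, then the private servers, and then the edges, including $e'$. Give them the following checks.
\begin{itemize}
\item A pivot is joined with the $\ssf$ non-pivots of its group.
\item A private server is joined with the common servers and two members of its core triple.
\item An edge $e$ of type $i$ is joined with $b_i,b_{i+1}$ and the common servers.
\end{itemize}
No check contains an earlier server of the list, so $c(\Zm)\ge c_0$.

Take any scheme with rates $1/\msf$, and its fitting matrix. Let $\Bm$ be the submatrix on the core servers and on the checks formed by a core triple with the common servers. Write $\rank\Bm=(N_0-3)t+d$. The pivots and private servers, with their checks, extend $\Bm$ in block triangular form. Hence
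\begin{equation}
(\eta+1)\msf t\ge c_0t+d.
\label{eq:excess}
\end{equation}

For each edge $e$ of type $i$, rescale the block column of $\{b_i,b_{i+1},e\}$ and the block row of $e$. We can make the three nonzero blocks of that column $-\Gm_e,\mathbf I,-\mathbf I$, in this order, with $\Gm_e$ invertible. This defines a labeling.

These columns force every left null vector of $\Bm$ to have the form $(\mathbf y\Em_n)_n$, for a row vector $\mathbf y$ of length $3t$. The left null space has dimension $3t-d$. So for every core triple $\mathcal J$, the matrix
\[
\mathbf F_{\mathcal J}=\textstyle\sum_{n\in\mathcal J}\Em_n\Bm_{n,\mathcal J}
\]
has rank at most $d$. Its kernel embeds in the kernel of $[\Em_n:n\in\mathcal J]$, so $\rho(\mathcal J)\le2+d/t$. This covers all faces. It also gives $\rank(\Gm_{e'}\Gm_{f_0}\Gm_{g_0}-\mathbf I)\le d$.

Let $\mathcal J=\{e_0,e',b_1\}$ and $\mathbf x\in\ker\mathbf F_{\mathcal J}$. The second block row gives $\Bm_{e',\mathcal J}\mathbf x=-\Bm_{e_0,\mathcal J}\mathbf x$. The first then gives
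\[
\Bm_{b_1,\mathcal J}\mathbf x=(\Gm_{e_0}-\Gm_{e'})\Bm_{e_0,\mathcal J}\mathbf x .
\]
Since $\Bm_{b_1,\mathcal J}$ is invertible, $\rank(\Gm_{e_0}-\Gm_{e'})\ge t-d$. By~\eqref{eq:tri}, $\rho(\tau)\ge3-2d/t$.

If $\omega=1$, Lemma~\ref{lem:group}(b) gives $d/t>\delta/2$. So $\eta^\star(\Zm)\ge(c_0+\delta/2)/\msf-1$ by~\eqref{eq:excess}. Combining this with~\eqref{eq:yes1} and~\eqref{eq:chainall},
\[
\omega\ne1\iff c(\Zm)=c_0\ \text{ and }\ \eta^\star(\Zm)=c(\Zm)/\msf-1 .
\]
We can compute $\Zm$, $c_0$ and $c(\Zm)$ from $\omega$. An algorithm for the last equality would therefore solve the word problem of $\Gamma_0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:loads}}\label{app:loads}

\subsection{The loads force the configuration}

\begin{lem}\label{lem:rigid}
Let $\Zm$ be any $\Msf$-fold assignment with the parameters~\eqref{eq:loads} and with $c(\Zm)\le3$. Then there are disjoint sets of datasets $\Dc_3,\ldots,\Dc_P$ with $|\Dc_v|=u_v$, such that each dataset in $\Dc_v$ is held exactly by the servers with $v\notin\ell_n$.
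\end{lem}

\begin{proof}
We use downward induction on $v$. Let $v\ge3$, and suppose that $\Dc_{v+1},\ldots,\Dc_P$ have been found. Let $\Omega$ be the set of remaining datasets, and put $\Ac_n=\Omega\setminus\Zc_n$. Then
\[
|\Omega|=\sum_{i\le v}u_i<\tfrac43u_v,\qquad|\Ac_n|=\sum_{i\in\ell_n\cap[v]}u_i .
\]
Call server $n$, and its set $\Ac_n$, \emph{large} if $v\in\ell_n$. There are exactly $r$ large servers. A large set contains more than three quarters of $\Omega$, so any three large sets meet.

Take two different large sets, ordered so that $\Ac_{n_1}\not\subseteq\Ac_{n_2}$. We claim that every large set $\Ac_{n_3}$ contains their intersection. Suppose not. Server $n_1$ holds some dataset. Server $n_2$ holds one that $n_1$ lacks, and $n_3$ holds one that both lack. The three sets meet, so a fourth server holds a dataset that all three lack. This chain of length $4$ is a contradiction.

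Consequently, any two different large sets intersect in the same set $\Dc$, the intersection of all large sets. A point server of $v$ shows that $|\Dc|\le u_v$.

The lines through $v$ that meet $[v-1]$ partition $[v-1]$. There are $j\ge2$ of them, because $\{1,2\}$ is itself a line. The sets $\Ac_n$ of their servers have different sizes, by uniqueness of base-$4$ expansions. Those sizes add up to $|\Omega|+(j-1)u_v$. The sets lie in $\Omega$ and intersect pairwise in $\Dc$, so
\[
|\Omega|\ge|\Omega|+(j-1)(u_v-|\Dc|).
\]
Hence $|\Dc|=u_v$. Every dataset is missing from exactly $r$ servers, and the $r$ large servers all miss $\Dc$. So every other server holds all of $\Dc$. Set $\Dc_v=\Dc$.
\end{proof}

\subsection{The converse over all assignments}

Take any assignment with the parameters~\eqref{eq:loads}, and any scheme for it with $\Tsf_n\le\Lsf$ and $\eta<3$. By~\eqref{eq:chainall}, Lemma~\ref{lem:rigid} applies. Since $\msf=1$, the checks are the holder sets. Restrict the matrix of Lemma~\ref{lem:fit} to the line servers and to one dataset from each $\Dc_v$.

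We obtain a matrix $\Bm$ indexed by the lines and the points $v\ge3$. Its block $(\ell,v)$ is zero if $v\in\ell$ and invertible otherwise. The sides and corners give an invertible submatrix. Hence $\rank\Bm=3t+d$ with $d\ge0$, and
\begin{equation}
\eta\ge2+d/t.
\label{eq:excess2}
\end{equation}

Project the column space onto the rows of the three sides, with the side opposite $b_i$ in position $i$. This projection is onto, so its kernel has dimension $d$. After rescaling the block columns, column $v$ projects to $\Em_v$ for some labeling. The two isolated edges can be labeled arbitrarily.

The columns of a face $\sigma$ vanish in block row $\sigma$, which has rank $t$. They therefore span at most $2t+d$ dimensions, and $\rho(\sigma)\le2+d/t$. The columns of $\tau$, on the three lines joining pairs of its points, form an invertible submatrix. They span $3t$ dimensions before the projection, so $\rho(\tau)\ge3-d/t$.

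If $\omega=1$, Lemma~\ref{lem:group}(b) gives $d/t>\delta$. Thus $\eta^\star(\boldsymbol\mu)\ge\min\{3,2+\delta\}>2$. If $\omega\ne1$, then \eqref{eq:yes2} and~\eqref{eq:excess2} give $\eta^\star(\boldsymbol\mu)=2$. The instance~\eqref{eq:loads} is computable from $\omega$, which proves the theorem. \hfill$\square$

\section{Proof of Remark~\ref{rem:attained}}\label{app:attained}

Slobodskoi~\cite{slob} proved that no algorithm decides, given a finite presentation and a word $\omega$, whether $\omega$ is trivial in every finite quotient. Apply our constructions to such a presentation in place of $\Gamma_0$.

Suppose that $\omega$ is nontrivial in a finite quotient. Taking $\Phi$ to be that quotient gives Lemma~\ref{lem:group}(a) with $\epsilon=0$. Schemes 2 and 3 then attain $c_0/\msf-1$ and $2$, and $c(\Zm)=c_0$.

Conversely, a scheme attaining either value has $d=0$ in~\eqref{eq:excess} or~\eqref{eq:excess2}. It gives a labeling over a finite field whose product is $\mathbf I$ around every face but not around $\tau$. This is a homomorphism from $\Gamma$ to a finite group under which $\kappa$, and hence $\omega$, is nontrivial. \hfill$\square$

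\end{document}
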